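\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\td}{td}

\begin{document}
\title{Lossless Context Spreading with Constant-size Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that one Graph Isomorphism Network of fixed size matches the Weisfeiler-Lehman test on all finite graphs with arbitrary real features, provided that the history of its states is read. With width $w$ and almost any choice of shared weights, on every input with $n$ nodes, all but at most $2nw$ layers separate all the stable colors. Hence, a history of linear length from a single neuron determines exactly all the node and edge values that can reach it. This length is optimal up to a constant factor.
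\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) \cite{nn4g,scarselli} compute a state for each node by repeatedly combining the states of its neighbors. The most a node can learn in this way is its \textit{context}, namely the sequence of colors it receives from the Weisfeiler-Lehman (WL) test \cite{gin,morris}. Errica, Bacciu and Micheli \cite{gatedgin} designed Gated-GIN to retain this information. It equips the Graph Isomorphism Network (GIN) \cite{gin} with edge states, and with gates \cite{ggnn} that keep track of the history of the states across layers. Their analysis has two restrictions: features come from a countable set, and the theorem on context spreading transports a single value through an aggregation function built for that value. It is natural to ask whether \textit{one} network can convey \textit{all} the values of \textit{any} graph to each of its nodes. No single layer can do so, since a continuous state of fixed width cannot determine $n$ real features when $n$ is large.

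In this work, we show that the history of the states can. Take a GIN of width $w$ with sigmoid or tanh units, draw its weights once from any density, and share them across layers. With probability one, the following holds for \textit{every} graph and \textit{every} assignment of features in $\R^w$: if the graph has $n$ nodes, then at all but at most $2nw$ layers each neuron separates all the nodes with different contexts. For scalar features, three weights are enough. The exceptional layers depend on the input, and the main difficulty is to bound their number when the features are chosen with knowledge of the weights. We do so through an inequality of Ax-Schanuel type for chains of exponentials. We then extend the result to arbitrary edge values, derive exact context spreading, and show that the result breaks down under a constant, partially closed update gate.

\section{Related Works}

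For countable sets of features, the expressiveness of GNNs is well understood. After \cite{gin,morris}, Amir et al.\ \cite{amir} proved that width one and generic weights suffice with an analytic non-polynomial activation. Bravo et al.\ \cite{bravo} gave a short proof based on linear independence over $\Q$, a notion that we adopt. Kojelis and Lutz \cite{kojelis} obtain integer weights for rational features, assuming Schanuel's conjecture. Rosenbluth and Grohe \cite{rosenbluth} show that recurrent GNNs compute every computable WL-invariant function when the features are bit strings and the graph size is given. For real features, the standard route is an injective aggregator. On multisets of $n$ scalars this needs at least $n$ continuous aggregators \cite{pna}, and on multisets of $n$ vectors in $\R^w$ it is achieved by $2nw+1$ generic neurons \cite{amir}. Along this route the network must grow with the graph. Ours does not, and its aggregator is not injective.

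Recovering a state from a scalar time series is the subject of delay embedding theorems \cite{takens,sauer}, and Joly \cite{joly} studies the observation of a network through one of its cells. These works perturb the system in a function space, or by polynomials whose degree grows with the dimension. Likewise, the finite witness theorem of \cite{amir} uses fresh parameters for each measurement. With shared weights, the number of measurements is unbounded while the number of parameters is fixed, so such arguments are not available.

Finally, our tools come from the functional version of Schanuel's conjecture, which is a theorem of Ax \cite{ax}. Its combination with o-minimality appears in \cite{kirbyzilber}, and its use for generic parameters in \cite{bkw}. Lemma~\ref{lem:ax} below is essentially the central step of Ax's proof, and Lemma~\ref{lem:poles} rests on Sussmann's independence argument for tanh units \cite{sussmann}. To our knowledge, Theorems~\ref{th:chain}--\ref{th:main} are new. No conjecture is assumed.

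\section{Model}

We first fix the notation, and then describe the two convolutions that we analyze.

\paragraph{Notation}
A graph $g$ has a finite nonempty set $\mathcal V_g$ of $n$ nodes and a set $\mathcal E_g$ of directed edges; an undirected edge is a pair of opposite ones. Let $\NN(v)=\{u:(u,v)\in\mathcal E_g\}$, and let $A$ be the $0/1$ matrix with $A_{vu}=1$ exactly when $u\in\NN(v)$. Node $v$ carries a feature $x_v\in\R^w$, and the features are the rows of $X\in\R^{n\times w}$. The WL colors are
\[
c_v^0=x_v,\qquad c_v^k=\bigl(c_v^{k-1},\{\!\{c_u^{k-1}:u\in\NN(v)\}\!\}\bigr),
\]
where double braces denote a multiset. The \textit{context} of $v$ is $(c_v^k)_{k\ge0}$. Equivalently, it is the isomorphism type of the tree of walks that end in $v$, labeled by the features. The \textit{WL partition} groups the nodes with equal contexts.

For a partition $\Pi$ of the nodes, $R_\Pi\subseteq\R^n$ is the space of vectors that are constant on each class, and $\Pi$ is \textit{equitable} if $AR_\Pi\subseteq R_\Pi$. A matrix is \textit{constant on} $\Pi$ if nodes in the same class have equal rows. As is well known, the WL partition is the coarsest equitable partition on which $X$ is constant. We write $\one$ for the all-ones vector and $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices.

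\subsection{Definition}

\paragraph{Node convolution}
Fix $w,L\ge1$, and let $\sigma$ be the logistic sigmoid or the hyperbolic tangent, applied entrywise. We consider the GIN with shared weights
\begin{equation}\label{eq:node}
h_v^0=x_v,\qquad h_v^k=\phi\Bigl((1+\epsilon)h_v^{k-1}+\sum_{u\in\NN(v)}h_u^{k-1}\Bigr).
\end{equation}
Here $\phi=\phi_L\circ\dots\circ\phi_1$ is a multi layer perceptron (MLP) acting on row vectors, with $\phi_l(y)=\sigma(yW_l+b_l)$ and $W_l\in\R^{w\times w}$. The weights form a vector $\theta=(\epsilon,W_1,b_1,\dots,W_L,b_L)\in\R^p$, where $p=1+L(w^2+w)$. Features of smaller dimension can be padded with zeros.

Let $H^k$ be the matrix with rows $h_v^k$. The \textit{history} of neuron $i$ at node $v$ is the sequence of scalars $h^1_{v,i},h^2_{v,i},\dots$ Reading all layers, rather than the last one, is the readout already used in \cite{nn4g,gin}.

The matrix $H^k$ is constant on the WL partition $\Pi$, so we may write $h^k_{C,i}$ for $C\in\Pi$. We call layer $k\ge1$ \textit{faithful} for a given input if
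\[
1\quad\text{and}\quad h^k_{C,i}\quad(C\in\Pi,\ 1\le i\le w)
\]
form a family of $1+w|\Pi|$ numbers that is linearly independent over $\Q$. At a faithful layer, every neuron takes different values on different contexts.

\paragraph{Edge convolution}
When each edge carries a value $a_{uv}\in\R^w$, the context is defined with the pairs $(a_{uv},c_u^{k-1})$ in place of $c_u^{k-1}$. We then set $h_v^0=x_v$, $h^0_{uv}=a_{uv}$ and
\begin{equation}\label{eq:edge}
\begin{aligned}
h_v^k&=\phi\Bigl((1+\epsilon)h_v^{k-1}+\sum_{u\in\NN(v)}h_{uv}^{k-1}\Bigr),\\
h_{uv}^k&=\phi\bigl((1+\epsilon)h_{uv}^{k-1}+h_u^{k-1}\bigr).
\end{aligned}
\end{equation}
This is a Gated-GIN of width $2w$ whose update and reset gates equal $1$, which is the limit used in \cite{gatedgin} to recover GIN. Indeed, with such gates Gated-GIN updates a node to $\phi_V((1+\epsilon)h_v+\sum_u h_u\odot h_{uv})$ and an edge to $\phi_E(h_{uv},h_u,h_v)$, where $\odot$ is the entrywise product. We obtain \eqref{eq:edge} by storing $[h_v,\one]$ on nodes and $[\mathbf 0,h_{uv}]$ on edges, and by taking
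\begin{align*}
\phi_V([y,y'])&=[\phi(y+y'-(1+\epsilon)\one),\one],\\
\phi_E([\mathbf 0,e],[y,\one],\cdot)&=[\mathbf 0,\phi((1+\epsilon)e+y)].
\end{align*}
The \textit{size} of a graph is $|\mathcal V_g|$ when we use \eqref{eq:node}, and $|\mathcal V_g|+|\mathcal E_g|$ when we use \eqref{eq:edge}.

\section{Theoretical Analysis}

Our goal is Theorem~\ref{th:main}, which bounds the number of layers that are not faithful. Since a worst-case input depends on the weights, we first study inputs that are analytic functions of $\theta$.

Let $U\subseteq\R^p$ be an open ball, $\OO$ the ring of real analytic functions on $U$, and $F$ its field of fractions. Let $F_0=\R(\theta)\subseteq F$ be the field of rational functions of the weights. For a finite family $y$ in $F$, let $\td(y)$ be the transcendence degree of $F_0(y)$ over $F_0$. For a finite family $z$ in $\OO$, let $\rk(z)$ be the dimension of its $\Q$-span in $\OO/\R$, that is, modulo constants.

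We use the $F$-vector spaces $\Omega_{F/\R}$ and $\Omega=\Omega_{F/F_0}$ of K\"ahler differentials. These obey only the algebraic rules of differentiation, so $d(e^z)$ need not equal $e^z\,dz$. We rely on the following known facts.

\begin{itemize}
\item[(F1)] The space $\Omega$ is the quotient of $\Omega_{F/\R}$ by the span of $d\theta_1,\dots,d\theta_p$. In $\Omega$, the differentials of a finite family $y$ span a space of dimension $\td(y)$, which contains $df$ for every $f\in F_0(y)$. Each partial derivative $\partial=\partial/\partial\theta_l$ induces on $\Omega_{F/\R}$ an $F$-linear form with $df\mapsto\partial f$, and an additive map with $\mathcal L_\partial(f\,dh)=\partial f\,dh+f\,d(\partial h)$ \cite{ax,rosenlicht}.

\item[(F2)] Let $\lambda_1,\dots,\lambda_s\in\R$ be linearly independent over $\Q$, let $u_1,\dots,u_s\in F\setminus\{0\}$, and let $f\in F$. If $\sum_l\lambda_l\,du_l/u_l=df$ in $\Omega_{F/\R}$, then every $u_l$ is algebraic over $\R$, and hence constant \cite[Proposition~4]{rosenlicht}.

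\item[(F3)] Let $D\subseteq\R^p\times\R^q$ be first-order definable in $(\R,+,\cdot,<,\exp)$. If its projection to $\R^p$ is not Lebesgue null, then $D$ contains the graph of an analytic map defined on an open ball of $\R^p$. This combines o-minimality \cite{wilkie}, definable choice \cite{tame} and analytic cell decomposition \cite{driesmiller}.
\end{itemize}

We begin with Ax's lemma, and include its proof because we need it over $F_0$.

\begin{lemma}\label{lem:ax}
If $z_1,\dots,z_m\in\OO$ are linearly independent over $\Q$ modulo constants, then the differentials $\omega_i=d(e^{z_i})/e^{z_i}-dz_i$ are linearly independent over $F$ in $\Omega$.
\end{lemma}
\begin{proof}
A nontrivial relation in $\Omega$ lifts to $\sum_ic_i\omega_i=\sum_lc_l'\,d\theta_l$ in $\Omega_{F/\R}$. The linear form induced by $\partial/\partial\theta_l$ vanishes on every $\omega_i$, so $c_l'=0$. Thus the $\omega_i$ are dependent in $\Omega_{F/\R}$. Take a relation $\sum_ic_i\omega_i=0$ there with the fewest nonzero coefficients, one of which equals $1$.

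For every partial derivative $\partial$ and every $u\ne0$ we have $\mathcal L_\partial(du/u)=d(\partial u/u)$. Hence $\mathcal L_\partial\omega_i=0$, and therefore $\sum_i(\partial c_i)\omega_i=0$. This relation is shorter, so all $\partial c_i$ vanish and $c_i\in\R$.

Write $c_i=\sum_lm_{il}\lambda_l$, with integers $m_{il}$ and reals $\lambda_l$ that are linearly independent over $\Q$. With $u_l=\exp(\sum_im_{il}z_i)$, the relation reads $\sum_l\lambda_l\,du_l/u_l=d(\sum_ic_iz_i)$. By (F2), each $\sum_im_{il}z_i$ is constant. Then all $m_{il}$ vanish, and so do all $c_i$, a contradiction.
\end{proof}

Applied to one layer, Ax's theorem bounds the number of unexpected algebraic relations among its states, but it does not prevent such relations from occurring at every layer. Applied to all layers together, it counts a recurring relation only once. The next inequality counts relations at each layer where they occur, and it makes no assumption on the dependencies between layers.

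\begin{theorem}\label{th:chain}
Let $z_1,\dots,z_J$ be finite families in $\OO$, and let $y_0,\dots,y_J$ be finite families in $F$. Suppose that, for $1\le j\le J$, the members of $z_j$ belong to $F_0(y_{j-1})$ and their exponentials belong to $F_0(y_j)$. Then
\[
\sum_{j=1}^J\rk(z_j)\le\sum_{j=0}^J\td(y_j).
\]
\end{theorem}
\begin{proof}
The maps $\alpha(z)=d(e^z)/e^z$ and $\beta(z)=dz$ are additive and vanish on constants, so they define $\Q$-linear maps $\OO/\R\to\Omega$. Let $Z_j\subseteq\OO/\R$ be the $\Q$-span of $z_j$, and put
\[
E=(Z_1+\dots+Z_J)\otimes_\Q F,\qquad E_j=Z_j\otimes_\Q F\subseteq E.
\]
Extend $\alpha$ and $\beta$ to $F$-linear maps $E\to\Omega$. By Lemma~\ref{lem:ax}, $\alpha-\beta$ is injective. Since $E$ has finite dimension, some minor of $s\alpha-\beta$ of order $\dim E$ is a polynomial in $s$ that is nonzero at $s=1$. Hence $s\alpha-\beta$ is injective for all but finitely many $s\in\Q$.

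Let $\Omega_j\subseteq\Omega$ be spanned by the differentials of $y_j$. By (F1), $\dim\Omega_j=\td(y_j)$, $\alpha(E_j)\subseteq\Omega_j$ and $\beta(E_j)\subseteq\Omega_{j-1}$. With the convention $\xi_0=\xi_{J+1}=0$, we obtain an $F$-linear map
\[
\bigoplus_{j=1}^JE_j\longrightarrow\bigoplus_{j=0}^J\Omega_j,\qquad
(\xi_1,\dots,\xi_J)\longmapsto(\alpha\xi_j-\beta\xi_{j+1})_{j=0}^J
\]
between external direct sums. It suffices to prove that this map is injective. Take an element of its kernel, and let $\xi(s)=\sum_js^j\xi_j\in E$. Then
\[
(s\alpha-\beta)\,\xi(s)=\sum_{j=0}^Js^{j+1}(\alpha\xi_j-\beta\xi_{j+1})=0 .
\]
Thus $\xi(s)=0$ for infinitely many $s$, and every coefficient $\xi_j$ is zero.
\end{proof}

When there is no unexpected relation, different units are linearly independent, apart from the symmetry of the activation. Let $\tau=\sigma-\sigma(0)$, which is an odd function.

\begin{lemma}\label{lem:poles}
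Every finite family $y=(y_1,\dots,y_r)$ in $\OO$ satisfies $\td(e^y)\le\rk(y)$. Suppose that equality holds, that no $y_l$ is constant, and that $y_l\ne\pm y_{l'}$ for $l\ne l'$. Then $1,\tau(y_1),\dots,\tau(y_r)$ are linearly independent over $F_0$.
\end{lemma}
\begin{proof}
The subgroup of $\OO/\R$ generated by $y$ is free of rank $\rho=\rk(y)$. Lift a basis to $\zeta=(\zeta_1,\dots,\zeta_\rho)$ in $\OO$, and write $y_l=m_l\cdot\zeta+\nu_l$ with $m_l\in\Z^\rho$ and $\nu_l\in\R$. Then $e^{y_l}\in F_0(e^\zeta)$, which proves the inequality. If equality holds, the $e^{\zeta_i}$ are algebraically independent over $F_0$, and we may treat them as indeterminates.

Each $\tau(y_l)$ is a rational function of these indeterminates with real coefficients. After clearing denominators, a linear relation is a solution of a homogeneous linear system with real coefficients. A nontrivial relation over $F_0$ therefore yields one over $\R$. Substitute $e^{s\eta_i}$ for $e^{\zeta_i}$, where $\eta_1,\dots,\eta_\rho\in\R$ are linearly independent over $\Q$. We get
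\[
\lambda_0+\sum_l\lambda_l\,\tau(\mu_ls+\nu_l)=0,\qquad\mu_l=m_l\cdot\eta\ne0,
\]
for all real $s$, and hence as an identity of meromorphic functions. The pairs $(\mu_l,\nu_l)$ are distinct even up to sign. Since $\tau$ is odd, we may assume that all $\mu_l>0$.

The poles of $\tau$ are the odd multiples of $\mathrm i\kappa$, where $\kappa=\pi$ for the sigmoid and $\kappa=\pi/2$ for tanh. Among the indices $l\ge1$ with $\lambda_l\ne0$, take one with the largest $\mu_l$. Its term has a pole at $s_0=(\mathrm i\kappa-\nu_l)/\mu_l$. For any other such index $l'$, either $\mu_{l'}<\mu_l$ and $\mu_{l'}s_0+\nu_{l'}$ has imaginary part in $(0,\kappa)$, or $\mu_{l'}=\mu_l$ and it has real part $\nu_{l'}-\nu_l\ne0$. The pole cannot cancel, which is a contradiction.
\end{proof}

We now apply these results to the network. The idea is that the rank of the pre-activations must grow until the layer describes an equitable partition, while Theorem~\ref{th:chain} limits the total amount by which it can fall.

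\begin{theorem}\label{th:analytic}
Let $g$ have $n$ nodes, let $X\in\OO^{n\times w}$, and let $H^k\in\OO^{n\times w}$ be computed by \eqref{eq:node} with weights $\theta$ and input $X(\theta)$. For all but at most $2nw$ indices $k\ge1$, there is an equitable partition $\Pi$ such that $H^k$ is constant on $\Pi$ and the functions $1$ and $h^k_{C,i}$ $(C\in\Pi,\ 1\le i\le w)$ are linearly independent over $F_0$.
\end{theorem}
\begin{proof}
Put $B=(1+\epsilon)I+A$ and split each layer into its $L$ steps:
\[
Y_0=X,\qquad P_j=B_jY_{j-1}W_j+\one b_j,\qquad Y_j=\sigma(P_j).
\]
The indices of $W$ and $b$ are read modulo $L$. We have $B_j=B$ if $L$ divides $j-1$, and $B_j=I$ otherwise, so that $H^k=Y_{kL}$.

\smallskip\noindent\textit{Counting the exceptional steps.}
Let $t_j=\td(Y_j)$ and $\rho_j=\rk(P_j)$; both lie between $0$ and $nw$. Since $\sigma(t)$ is a nonconstant rational function of $e^t$, we have $t_j=\td(e^{P_j})$ for $j\ge1$, with the exponential taken entrywise. Lemma~\ref{lem:poles} gives $t_j\le\rho_j$. Moreover, $B_{j+1}$ and $W_{j+1}$ are invertible over $F_0$, so $t_j=\td(P_{j+1})\le\rho_{j+1}$ for $j\ge0$.

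Theorem~\ref{th:chain}, with $z_j=P_j$, $y_0=X$ and $y_j=e^{P_j}$, gives for every $J$
\[
\sum_{j=1}^J(\rho_j-t_j)\le t_0\le nw .
\]
Since $t_0\le\rho_1$, it follows that
\[
\sum_{j=1}^J(\rho_{j+1}-t_j)=\rho_{J+1}-\rho_1+\sum_{j=1}^J(\rho_j-t_j)\le nw-\rho_1+t_0\le nw .
\]
The terms of both sums are nonnegative integers. Hence all but at most $2nw$ indices $j\ge1$ satisfy
\begin{equation}\label{eq:flat}
\rho_j=t_j=\rho_{j+1}.
\end{equation}
We fix $k\ge1$ such that $j=kL$ satisfies \eqref{eq:flat}, and prove the conclusion for $k$.

\smallskip\noindent\textit{The rank of the next step.}
Let $y_1,\dots,y_r$ represent the nonconstant entries of $P_j$ up to sign. Then $\rho_j\le r$ and
\[
H^k=S_0+\sum_{l=1}^r\tau(y_l)S_l .
\]
Here $S_1,\dots,S_r$ are nonzero matrices with entries in $\{0,1,-1\}$ and disjoint supports, and $S_0$ is a real matrix equal to $\sigma(0)$ on these supports. As $t_j=\rho_j$, Lemma~\ref{lem:poles} shows that $1,\tau(y_1),\dots,\tau(y_r)$ are linearly independent over $F_0$.

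Let $R\subseteq\R^n$ be spanned by the columns of $S_1,\dots,S_r$, and let $R'=R+AR+\R\one$. The matrices $S_1,\dots,S_r$ are linearly independent elements of the space $\mathcal M$ of $n\times w$ matrices with columns in $R$. Thus $r\le w\dim R$.

Suppose that $\Lambda\in\Q^{n\times w}$ makes the function
\[
\langle\Lambda,P_{j+1}\rangle=\langle\Lambda,BS_0W_1+\one b_1\rangle+\sum_{l=1}^r\langle\Lambda,BS_lW_1\rangle\,\tau(y_l)
\]
constant. The inner products on the right are polynomials in $\theta$. By independence, the first one is constant and the others are zero. Let $q$ be column $i'$ of $\Lambda$, and let $s$ be column $i$ of $S_l$, with $l\ge1$. The coefficient of $(b_1)_{i'}$ in the first polynomial gives $q^\top\one=0$. The coefficient of $(W_1)_{ii'}$ in $\langle\Lambda,BS_lW_1\rangle$ is $(1+\epsilon)q^\top s+q^\top As$, which gives $q^\top s=q^\top As=0$.

Every column of $\Lambda$ is therefore orthogonal to $R'$. The $\Q$-linear map $\Lambda\mapsto\langle\Lambda,P_{j+1}\rangle\in\OO/\R$ has rank $\rho_{j+1}$, and we have shown that its kernel has dimension at most $w(n-\dim R')$. Consequently,
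\begin{equation}\label{eq:squeeze}
\rho_j\le r\le w\dim R\le w\dim R'\le\rho_{j+1}.
\end{equation}

\smallskip\noindent\textit{The partition.}
By \eqref{eq:flat}, equality holds throughout \eqref{eq:squeeze}. So $\one\in R$, $AR\subseteq R$, and $S_1,\dots,S_r$ form a basis of $\mathcal M$. For each $i$, the matrix with ones in column $i$ and zeros elsewhere belongs to $\mathcal M$, and is thus a combination of $S_1,\dots,S_r$. Their supports are disjoint and must cover column $i$. Every $S_l$ whose support meets that column occurs with a nonzero coefficient, so it is supported within the column and has constant sign.

After replacing some $y_l$ by $-y_l$, each $S_l$ is therefore the indicator of a set $C\times\{i\}$. For fixed $i$, these sets $C$ form a partition $\Pi_i$ of the nodes. Since the $S_l$ span $\mathcal M$, we have $R_{\Pi_i}=R$. Hence $\Pi_i=\Pi$ does not depend on $i$, and it is equitable because $AR\subseteq R$. Finally, the functions $h^k_{C,i}$ are exactly the $r$ functions $\sigma(0)+\tau(y_l)$, which together with $1$ are linearly independent over $F_0$.
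\end{proof}

We can now prove the main result. Note the order of the quantifiers: the weights are fixed first, and no assumption is made on the graph or on its features.

\begin{theorem}\label{th:main}
For all $w,L\ge1$ there is a set $\Theta\subseteq\R^p$, whose complement is Lebesgue null, with the following property. For every $\theta\in\Theta$, every $n$, every graph with $n$ nodes and every $X\in\R^{n\times w}$, all but at most $2nw$ of the layers $k=1,2,\dots$ of \eqref{eq:node} are faithful.
\end{theorem}
\begin{proof}
Apart from their features, there are countably many graphs up to isomorphism, so we may fix $g$. Call $\theta$ \textit{regular} if $B=(1+\epsilon)I+A$ and all $W_l$ are invertible, which holds almost everywhere. If $\theta$ is regular and $\Pi$ is equitable, then $BR_\Pi=R_\Pi$. Since $\one\in R_\Pi$ and $\sigma$ is injective, we obtain for every $k$
\begin{equation}\label{eq:back}
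X\text{ is constant on }\Pi\iff H^k\text{ is constant on }\Pi .
\end{equation}

Let $m=2nw+1$. Fix a partition $\Pi^*$, distinct layers $k_1,\dots,k_m\ge1$, integers $\lambda_1,\dots,\lambda_m$, and matrices $\Lambda_1,\dots,\Lambda_m\in\Z^{n\times w}$. We require each $\Lambda_s$ to have a nonzero sum over some set $C\times\{i\}$ with $C\in\Pi^*$. Let $D$ be the set of pairs $(\theta,X)$ such that $\theta$ is regular, the WL partition of the input is $\Pi^*$, and
\begin{equation}\label{eq:relation}
\langle\Lambda_s,H^{k_s}\rangle=\lambda_s\qquad(1\le s\le m).
\end{equation}
There are countably many such sets $D$. If a regular $\theta$ admits an input with $m$ unfaithful layers, then it lies in the projection of one of them. It is therefore enough to show that each projection is null.

The WL partition depends only on which rows of $X$ are equal, so $D$ is definable as in (F3). Suppose that its projection is not null. Then there are a ball $U$ and an analytic map $X(\theta)$ with $(\theta,X(\theta))\in D$ for all $\theta\in U$. The conclusion of Theorem~\ref{th:analytic} holds at one of the $m$ layers, say $k_s$, with an equitable partition $\Pi$.

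By \eqref{eq:back}, $X(\theta)$ is constant on $\Pi$, so $\Pi$ refines $\Pi^*$. On the other hand, $H^{k_s}$ is constant on $\Pi^*$ throughout $U$, while different classes of $\Pi$ carry different functions. Hence $\Pi=\Pi^*$. But then \eqref{eq:relation}, which holds identically on $U$, is a nontrivial linear relation among the functions $1$ and $h^{k_s}_{C,i}$. This contradicts Theorem~\ref{th:analytic}.
\end{proof}

In particular, on any given input, every sufficiently deep layer is faithful. The next corollary gives a depth that works for all inputs of a given size. It removes the countability assumption of \cite{gin,gatedgin} from the equivalence with the WL test, for node and edge values alike.

\begin{corollary}\label{cor:wl}
Let $\theta\in\Theta$, and use either \eqref{eq:node} or \eqref{eq:edge}. Let $g,g'$ be graphs of size at most $N$ with arbitrary real values, and let $T,T'$ be sets of nodes of $g,g'$, respectively. Fix any neuron $i$ and any set $\mathcal K$ of $4Nw+1$ positive layer indices. Then $T$ and $T'$ have the same multiset of contexts if and only if
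\[
\sum_{v\in T}h^k_{v,i}=\sum_{v\in T'}h^k_{v,i}\qquad\text{for all }k\in\mathcal K .
\]
In particular, the history of one neuron over $4Nw+1$ layers determines the context of its node, and its sum over the nodes distinguishes exactly the graphs that the WL test distinguishes.
\end{corollary}
\begin{proof}
Consider \eqref{eq:node} first. States are functions of contexts, which gives one direction. For the other, run the network on the disjoint union of $g$ and $g'$. By Theorem~\ref{th:main}, some $k\in\mathcal K$ is faithful. At that layer, the equality of the sums reads
\[
\sum_C\bigl(|T\cap C|-|T'\cap C|\bigr)h^k_{C,i}=0,
\]
where $C$ ranges over the WL partition. Thus $|T\cap C|=|T'\cap C|$ for every $C$.

For \eqref{eq:edge}, replace each edge $(u,v)$ by a directed path from $u$ to $v$ through a new node with feature $a_{uv}$. Then \eqref{eq:edge} is \eqref{eq:node} on the new graph, which has at most $N$ nodes. The tree of walks of an original node is its former tree with all edges subdivided, and the edge values now appear at odd depth. Two original nodes therefore have equal contexts after the subdivision exactly when they had equal contexts before, and the first case applies.
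\end{proof}

\subsection{On context spreading of all nodes}

Theorem~3 of \cite{gatedgin} moves one prescribed value across the graph, in a number of layers equal to the distance. We show that, at the price of linearly many layers, all values can be delivered at once by weights that do not depend on them.

Fix $N$ and a compact set $\mathcal X\subseteq\R^w$. Let $\mathcal D$ be the space of pairs $(g,v)$, where $g$ has size at most $N$, nodes numbered from $1$ and values in $\mathcal X$, and $v$ is a node of $g$. This space is a finite disjoint union of powers of $\mathcal X$, so it is compact.

\begin{theorem}\label{th:spread}
Let $\theta\in\Theta$ and $K=4Nw+1$, and use either \eqref{eq:node} or \eqref{eq:edge}. Let $\mathcal C\subseteq\mathcal D$ be closed, and let $f:\mathcal C\to\R^q$ be a continuous function that depends only on the context of $v$. Then there is a continuous $\psi:\R^K\to\R^q$ such that
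\[
f(g,v)=\psi(h^1_{v,1},\dots,h^K_{v,1})\qquad\text{for all }(g,v)\in\mathcal C .
\]
Moreover, an MLP applied to this history approximates $f$ uniformly to any given accuracy.
\end{theorem}
\begin{proof}
Let $\mathcal H:\mathcal C\to\R^K$ be the history map. By Corollary~\ref{cor:wl}, $f$ is constant on its fibers, so $f=\psi\circ\mathcal H$ for some function $\psi$ on $\mathcal H(\mathcal C)$. A continuous map from a compact space onto a Hausdorff space is a quotient map, hence $\psi$ is continuous. It extends to $\R^K$ by Tietze's theorem. The last claim is universal approximation on the compact set $\mathcal H(\mathcal C)$ \cite{cybenko}.
\end{proof}

For example, let $w\ge2$ and suppose that, for $s=1,\dots,m$, exactly one source node carries a feature $[s,y_s]$, while all other nodes have first coordinate $0$. Let $\mathcal C$ consist of such inputs in which every source has a path to $v$, and let $f=(y_1,\dots,y_m)$. Then one continuous decoder returns all the $y_s$ \textit{exactly} at every such node $v$. It needs no knowledge of the topology, of the position of the sources, or of the remaining values. Note also that Theorem~\ref{th:spread} requires no training of the convolution, since random weights belong to $\Theta$ with probability one.

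Finally, we show that the length of the history cannot be reduced by more than a constant factor, and that the open update gate cannot be replaced by any smaller constant gate.

\begin{theorem}\label{th:limits}
\emph{(a)} Fewer than $nw$ continuous real functions of the features cannot determine the context of the last node of a directed path with $n$ nodes.

\emph{(b)} Let $L=1$, let $W=W_1$ be invertible with $W_{11}\ne0$, and let $0<z<1$. Replace the update in \eqref{eq:node} by
\[
h_v^k=(1-z)\,h_v^{k-1}+z\,\phi\Bigl((1+\epsilon)h_v^{k-1}+\sum_{u\in\NN(v)}h_u^{k-1}\Bigr).
\]
Then some graph has two nodes with different contexts and equal states at every layer $k\ge1$.
\end{theorem}
\begin{proof}
(a) The context of the last node determines $X\in\R^{n\times w}$. By invariance of domain, there is no continuous injection of $\R^{nw}$ into a Euclidean space of smaller dimension.

(b) Put $\eta=1+\epsilon$, and take the undirected complete bipartite graph with $m>|\eta|$ nodes on each side. Give all nodes on one side the state $h$, and all others the state $h'$. A layer then acts on $\R^{2w}$ by
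\begin{gather*}
\Phi(h,h')=(1-z)(h,h')+z\,\sigma(y,y'),\\
y=(\eta h+mh')W+b_1,\qquad y'=(\eta h'+mh)W+b_1 .
\end{gather*}
The affine map $(h,h')\mapsto(y,y')$ is bijective. If all coordinates of $(y,y')$ tend to infinity, the Jacobian determinant of $\Phi$ tends to $(1-z)^{2w}>0$. If instead $y_1=y_1'=0$ and the other coordinates tend to infinity, it tends to
\[
(1-z)^{2w-2}\bigl((1-z+\gamma\eta)^2-\gamma^2m^2\bigr),\qquad\gamma=z\,\sigma'(0)\,W_{11}\ne0,
\]
which is negative for large $m$. An injective continuous map of $\R^{2w}$ into itself has the same local degree at all points, so $\Phi$ is not injective. Use two distinct points with the same image as the features of two copies of the graph. Some pair of corresponding nodes then has different features, while the two copies agree from layer $1$ onwards.
\end{proof}

By (a), for any prescribed set of fewer than $nw$ layers, there are features on two paths with $n$ nodes that make all of these layers unfaithful. Thus the exceptional layers in Theorem~\ref{th:main} are unavoidable, and their worst-case number is of order $nw$.

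In practical terms, these are statements about exact real arithmetic. They give no bound on the precision needed to tell two histories apart or on the size of the decoder, and they do not exhibit a specific element of $\Theta$.

\section{Conclusions}

We have shown that a GIN with a fixed number of generic shared weights loses no contextual information on any finite graph, whatever its real features. Any single layer may confuse two contexts, but on each input only linearly many layers do, and the same holds for a Gated-GIN with open gates and arbitrary edge values. The history of one neuron is therefore a complete description of the context of its node, with a length that is optimal up to a constant factor. Open problems include quantitative stability of the decoder, explicit choices of the weights, and whether reading all $w$ neurons reduces the depth from $O(nw)$ to $O(n)$.

\end{document}
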